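# A Short Proof of the Optimal Teaching Errors of Monomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

A teacher with too few examples to identify a concept can still limit the error of the learner. Kobayashi and Shinohara determined the least worst-case error achievable with $k$ examples for monotone monomials, for nonempty monomials, and for all monomials. They also showed that only the first class can be taught in an order that is optimal at every stopping time.

We give a short, self-contained proof of these results. One argument treats the three classes together: with few positive examples a consistent concept can be shrunk to a point, and with few negative examples it can be enlarged to a large subcube. We also recover their theorem that optimal teaching of the empty concept requires inconsistent examples.

## 1 Introduction

In the classical theory of teaching [SM91, GK95], a teacher chooses labeled examples so that the target is the only concept consistent with them. The number of examples needed is the *teaching dimension*. Kobayashi and Shinohara [KS09] asked what can be achieved with fewer examples. They measured a set of examples by its *teaching error*, the largest distance from the target to a concept consistent with the set.

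Their main result, summarized in Table 3 of [KS09], concerns three classes of monomials. It gives the exact optimal teaching error of each class for every number of examples. It also decides whether each class is *optimally incrementally teachable*, that is, whether every target has one list of examples all of whose prefixes are optimal. The proof in [KS09], the only earlier one we know, uses twenty lemmas and two theorems of [GK95]. It treats the classes in turn. It derives formulas for the distance between two monomials, determines which labels can occur in an optimal set, and optimizes the formulas case by case.

We prove the whole result from four short lemmas, without assuming any earlier theorem. The main observation is that a lower bound needs only a consistent concept whose *size* is wrong. Consider a monotone target with $k$ literals, taught by $k$ examples. If no example is positive, the learner may answer with a single point. Otherwise at most $k-1$ examples are negative, and the learner may answer with at most $k-1$ literals, which gives a concept at least twice as large as the target. The same argument covers the nonempty targets of the other two classes, with one more example. We therefore need neither a distance formula nor a description of the optimal sets to compute the errors.

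Several ingredients are known. The teaching sets are those of [GK95], truncated as in [KS09]. The optimal sets for the empty concept and the counterexample to incremental teachability are from [KS09]. Covering the negative examples by literals is a standard device [Hau88], and its consequence for monotone monomials is Lemma 9 of [KS09]. A one-point hypothesis and a pigeonhole count appear in their Lemmas 12 and 17. Our contribution is the common argument of Lemmas 4 and 5, together with a pairing argument in Theorem 7 that replaces the remaining optimization of distances.

## 2 Preliminaries

We write $[i,j]$ for the set of integers from $i$ to $j$.

### 2.1 Concept Class

Let $X$ be a finite set of *instances*. A *concept* is a subset of $X$, and a *concept class* $\mathcal C$ is a set of concepts. An *example* is a pair $(x,b)\in X\times\{0,1\}$. It is *positive* if $b=1$ and *negative* if $b=0$. A concept is *consistent* with a set $S$ of examples if it contains all positive instances of $S$ and no negative ones. Let $\mathit{CONS}(S,\mathcal C)$ be the set of such concepts in $\mathcal C$.

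Put $\mu(c):=|c|/|X|$. The *error* between $c$ and $h$ is the measure of their symmetric difference, $d(c,h):=\mu(c\,\Delta\,h)$. Clearly
$$d(c,h)\ge|\mu(c)-\mu(h)|. \tag{1}$$

### 2.2 Teaching Dimension

A *teaching set* of $c\in\mathcal C$ is a set $S$ with $\mathit{CONS}(S,\mathcal C)=\{c\}$. The least size of such a set is $\mathit{TD}(c,\mathcal C)$, and $\mathit{TD}(\mathcal C):=\max_{c\in\mathcal C}\mathit{TD}(c,\mathcal C)$.

## 3 Teaching by a Restricted Number of Examples

We recall the model of [KS09].

**Definition 1** (Teaching Error). *For $c\in\mathcal C$ and a set $S$ of examples, let*
$$\mathit{TE}(c,\mathcal C,S):=\max_{h\in \mathit{CONS}(S,\mathcal C)}d(c,h),$$
*with value $1$ if no concept in $\mathcal C$ is consistent with $S$. The optimal teaching errors are*
$$\mathit{OptTE}_k(c,\mathcal C):=\min_{|S|\le k}\mathit{TE}(c,\mathcal C,S),\qquad \mathit{OptTE}_k(\mathcal C):=\max_{c\in\mathcal C}\mathit{OptTE}_k(c,\mathcal C).$$
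*A set attaining the minimum is $k$-optimal for $c$.*

The set $S$ need not be consistent with the target $c$. Its error is zero exactly when it is a teaching set of $c$. Since no error exceeds $1$, we may assume $\mathit{CONS}(S,\mathcal C)\ne\emptyset$ in every lower bound, and we do so.

**Definition 2** (Optimally Incremental Teachability). *A class $\mathcal C$ is optimally incrementally teachable if every $c\in\mathcal C$ has a list of examples whose first $k$ entries form a $k$-optimal set for $c$, for all $k\in[1,\mathit{TD}(c,\mathcal C)]$.*

## 4 Complexity of Teaching Monomials

### 4.1 Preliminaries

Let $X=\{0,1\}^n$. As in [KS09], we assume $n\ge3$. A *monomial* is a conjunction of literals $v_i$ and $\overline{v_i}$, identified with the set of instances that satisfy it. The conjunction of no literals is $X$. A monomial is *monotone* if it has no negated literal. The classes of monotone monomials, nonempty monomials, and all monomials are $\mathcal M_n^+$, $\mathcal M_n'$, and $\mathcal M_n=\mathcal M_n'\cup\{\emptyset\}$.

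A nonempty monomial with $j$ literals has measure $2^{-j}$. For $j\in[0,n]$ put
$$Q_j:=v_1\wedge\dots\wedge v_j,$$
so that $X=Q_0\supset\dots\supset Q_n=\{1^n\}$. Permuting coordinates preserves all three classes, and complementing coordinates preserves the last two. Hence every nonempty target may be taken to be some $Q_\ell$.

In this subsection $\mathcal C$ is any of the three classes. Put
$$e:=0\ \text{ if }\mathcal C=\mathcal M_n^+,\qquad e:=1\ \text{ otherwise}.$$
Let $z_i:=(1^{i-1}01^{n-i},0)$. For $j\in[0,n]$, let $T_j$ consist of $z_1,\dots,z_j$, together with $(1^n,1)$ if $e=1$. Thus $|T_j|=j+e$.

The first lemma describes what the teacher can enforce, and the second what the learner can always answer.

**Lemma 3.** *The concepts in $\mathit{CONS}(T_j,\mathcal C)$ are the monotone monomials contained in $Q_j$. The set $T_j\cup\{(1^j0^{n-j},1)\}$ is a teaching set of $Q_j$.*

**Proof:** A monomial contains $1^n$ iff it is monotone. A monotone monomial is consistent with $z_i$ iff it has the literal $v_i$. The added example forbids exactly the $v_i$ with $i>j$. ■

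**Lemma 4.** *Let $S$ have $p$ positive and $q$ negative examples, and suppose $\mathit{CONS}(S,\mathcal C)\neq\emptyset$.*

*(a) If $p\le e$, then some $h\in \mathit{CONS}(S,\mathcal C)$ has $\mu(h)\le2^{-n}$.*

*(b) If $p\ge e$, then some $h\in \mathit{CONS}(S,\mathcal C)$ has $\mu(h)\ge2^{-q}$.*

**Proof:** Take $g\in \mathit{CONS}(S,\mathcal C)$.

(a) If $g$ is empty, take $h=g$. Otherwise shrink $g$ to one of its points. For $e=0$ keep $1^n$. For $e=1$ keep the positive instance, or any point of $g$ if there is none. The result is in $\mathcal C$ and is still consistent.

(b) Here $g$ is nonempty, since it is monotone or contains a positive instance. For each negative instance choose one literal of $g$ that it violates, and let $h\in\mathcal C$ be the conjunction of the chosen literals. Then $h$ contains $g$, rejects every negative instance, and has at most $q$ literals. ■

These two lemmas determine the worst case over nonempty targets in all three classes.

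**Lemma 5.** *For every $j\in[0,n]$ and every nonempty $c\in\mathcal C$,*
$$\mathit{OptTE}_{j+e}(c,\mathcal C)\le2^{-j}-2^{-n}.$$
*For $c=Q_j$ equality holds, and $T_j$ is $(j+e)$-optimal.*

**Proof:** Let $c=Q_\ell$. If $\ell<j$, Lemma 3 gives a teaching set of size at most $j+e$. If $\ell\ge j$, use $T_j$. The target and every consistent concept contain $1^n$ and lie in $Q_j$, so the error is at most $2^{-j}-2^{-n}$.

Now let $c=Q_j$, and let $S$ have $p$ positive and $q$ negative examples, with $p+q\le j+e$. We apply Lemma 4 and (1). If $p\le e$, the error is at least $2^{-j}-2^{-n}$. If $p>e$, then $q\le j-1$, and the error is at least $2^{1-j}-2^{-j}=2^{-j}$. ■

### 4.2 Monotone Monomials

**Theorem 6** ([KS09, Theorem 13]). *For every $k\in[1,n]$,*
$$\mathit{OptTE}_k(\mathcal M_n^+)=2^{-k}-2^{-n}.$$
*In particular, $\mathit{TD}(\mathcal M_n^+)=n$.*

**Proof:** This is Lemma 5 with $e=0$ and $j=k$. ■

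For incremental teaching we need the optimum for each individual target.

**Theorem 7** ([KS09, Theorem 14]). *The class $\mathcal M_n^+$ is optimally incrementally teachable.*

**Proof:** For the target $Q_\ell$, use the list
$$\langle z_1,\dots,z_\ell,(1^\ell0^{n-\ell},1)\rangle .$$
The whole list is a teaching set by Lemma 3, and the prefix $T_\ell$ is $\ell$-optimal by Lemma 5. Let $k<\ell$. By Lemma 4(b) and (1), every set of at most $k$ examples has error at least $2^{-k}-2^{-\ell}$. We show that $T_k$ attains this bound.

Let $h$ be consistent with $T_k$, so $h$ is monotone and $h\subseteq Q_k$. Pair each $x\in Q_\ell$ with the point $x'\in Q_k\setminus Q_\ell$ obtained by changing its $\ell$-th bit to $0$. These pairs are disjoint. To be wrong on both points of a pair, $h$ would have to contain $x'$ but not $x$, which monotonicity forbids. So $h$ agrees with $Q_\ell$ on at least $|Q_\ell|$ points of $Q_k$, and everywhere outside $Q_k$. Hence $d(Q_\ell,h)\le2^{-k}-2^{-\ell}$. ■

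### 4.3 Monomials Without the Empty Concept

**Theorem 8** ([KS09, Theorem 23]). *For every $k\in[1,n+1]$,*
$$\mathit{OptTE}_k(\mathcal M_n')=2^{1-k}-2^{-n}.$$
*In particular, $\mathit{TD}(\mathcal M_n')=n+1$.*

**Proof:** This is Lemma 5 with $e=1$ and $j=k-1$. ■

The obstruction to incremental teaching does not depend on the empty concept, so we treat $\mathcal M_n$ at the same time.

**Theorem 9** ([KS09, Theorems 26 and 34]). *Neither $\mathcal M_n'$ nor $\mathcal M_n$ is optimally incrementally teachable.*

**Proof:** Take the target $c=\{1^n\}$. By Lemma 3, $T_n$ is a teaching set of size $n+1$. Every teaching set contains each $z_i$, the only example consistent with $c$ that excludes $\bigwedge_{m\ne i}v_m$. A teaching set without $(1^n,1)$ needs a negative example for each of the other $2^n-1>n+1$ singletons. So $T_n$ is the only minimum teaching set, and a list as in Definition 2 must begin with one of its members.

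Each member alone has error greater than $1/2$. Indeed, $(1^n,1)$ is consistent with $X$, and $z_i$ is consistent with $\overline{v_m}$ for $m\ne i$, a half cube that misses $c$.

The single example $(0^n,0)$ does better. A concept consistent with it is either some $v_i$, with error $1/2-2^{-n}$, or has measure at most $1/4$, with error at most $1/4+2^{-n}<1/2$. So the first entry of the list cannot be $1$-optimal. ■

### 4.4 Monomials

Only the empty target remains. Its error against $h$ is $\mu(h)$. For $j\le n$, fixing the first $j$ bits partitions $X$ into $2^j$ monomials. By the pigeonhole principle:

> (P) A set of fewer than $2^j$ examples, all negative, is consistent with a monomial of measure $2^{-j}$.

**Lemma 10.** *Let $k\in[1,2^n-1]$. Put $j:=k$ if $k\le2$, and $j:=\min\{k-1,n\}$ otherwise. Then*
$$\mathit{OptTE}_k(\emptyset,\mathcal M_n)=2^{-j}.$$

**Proof:** We begin with the upper bound. For $k=1$, the example $(0^n,0)$ excludes $X$. For $k=2$, the examples $(0^n,0)$ and $(1^n,0)$ exclude $X$ and every single literal. For $k\ge3$, the set $T_j$ has size $j+1\le k$ and leaves only subsets of $Q_j$. In each case some concept remains consistent.

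For the lower bound, let $|S|\le k$. If $S$ has no positive example, (P) applies because $k<2^j$. Otherwise Lemma 4(b) gives a consistent $h$ with $\mu(h)\ge2^{1-k}$. Being nonempty, $h$ also has $\mu(h)\ge2^{-n}$. Hence $\mu(h)\ge2^{-j}$. ■

**Theorem 11** ([KS09, Theorem 33]). *For every $k\in[1,2^n-1]$,*
$$\mathit{OptTE}_k(\mathcal M_n)=\begin{cases}2^{1-k}-2^{-n}&(k\le2),\\ 2^{1-k}&(2<k\le n),\\ 2^{-n}&(n<k).\end{cases}$$
*In particular, $\mathit{TD}(\mathcal M_n)=2^n$.*

**Proof:** By Lemma 5, the maximum over nonempty targets is $2^{1-k}-2^{-n}$ for $k\le n$, and $0$ for $k>n$. Take the larger of this value and the value in Lemma 10. The last claim follows because labeling all $2^n$ instances identifies any target. ■

The set $T_j$ in Lemma 10 gives the empty concept a positive example. Over a wide range of $k$, such a false example cannot be avoided.

**Theorem 12** ([KS09, Theorem 36]). *For $k\in[4,2^{n-1}-1]$, no $k$-optimal set for $\emptyset$ in $\mathcal M_n$ is consistent with $\emptyset$.*

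**Proof:** The range of $k$ forces $n\ge4$. Let $S$ consist of at most $k$ negative examples, and put $j:=\min\{k-1,n\}$. By Lemma 10, it suffices to find a consistent monomial of measure $2^{-(j-1)}$. For $k\ge5$ we have $k<2^{j-1}$, and (P) gives one.

For $k=4$ we have $j=3$. Suppose that $S$ excludes every monomial of measure $1/4$. Then $S$ has four instances, and on any two coordinates they show each of the four patterns exactly once. So two instances agree in at most one coordinate. Fix three of the instances. In every coordinate one of their three pairs agrees, so $n\le3$, a contradiction. ■

The last step is the classical fact that a binary covering array of strength two with four rows has at most three columns (see [LKL+11]). The case $k=4$ needs this extra step, since the strict inequality $\lceil\log_2(k+1)\rceil<k-1$ used in [KS09, Lemma 30] fails there.

## 5 Conclusions

Table 1 collects the results of Kobayashi and Shinohara proved above. The teaching dimensions come out as the points where the errors vanish.

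**Table 1:** Summary, for $1\le k<\mathit{TD}(\mathcal C)$.

| $\mathcal C$ | $\mathcal M_n^+$ | $\mathcal M_n'$ | $\mathcal M_n$ |
|---|---|---|---|
| $\mathit{TD}(\mathcal C)$ | $n$ | $n+1$ | $2^n$ |
| $\mathit{OptTE}_k(\mathcal C)$ | $2^{-k}-2^{-n}$ | $2^{1-k}-2^{-n}$ | $2^{1-k}-2^{-n}$ if $k\le2$; $2^{1-k}$ if $2<k\le n$; $2^{-n}$ if $n<k$ |
| Optimally incrementally teachable | Yes | No | No |

The proof also explains the form of the table. The value $2^{-j}-2^{-n}$ is the gap between a subcube and one of its points. The first two columns differ by one example, which is spent on fixing the signs of the literals. In the third column the empty concept becomes the hardest target once $k\ge3$, and its error is the measure of the whole subcube.

Our size comparisons rely on the uniform distribution. They do not address the question, raised in [KS09], of what happens under other distributions.

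## References

[GK95] Sally A. Goldman and Michael J. Kearns. On the Complexity of Teaching. *Journal of Computer and System Sciences*, 50(1):20–31, 1995.

[Hau88] David Haussler. Quantifying Inductive Bias: AI Learning Algorithms and Valiant's Learning Framework. *Artificial Intelligence*, 36(2):177–221, 1988.

[KS09] Hayato Kobayashi and Ayumi Shinohara. Complexity of Teaching by a Restricted Number of Examples. In *Proceedings of the 22nd Conference on Learning Theory (COLT 2009)*, 2009.

[LKL+11] Jim Lawrence, Raghu N. Kacker, Yu Lei, D. Richard Kuhn, and Michael Forbes. A Survey of Binary Covering Arrays. *Electronic Journal of Combinatorics*, 18(1):P84, 2011.

[SM91] Ayumi Shinohara and Satoru Miyano. Teachability in Computational Learning. *New Generation Computing*, 8(4):337–347, 1991.
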